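# Start From One Feature: Nearly Linear-Time Recovery of Randomly Embedded Latent Variables and Provable Feature Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional data often contain a group of features that measure the same low-dimensional latent variable. We show how to recover this variable from the index of one such feature, without modelling the rest of the data. The features of the group are unknown Lipschitz functions of a variable of intrinsic dimension $d$. They are perturbed by a small Gaussian linear term and observed with bounded, conditionally independent noise. The other features are fixed before the perturbation. They may depend on the variable in any way, provided that they do not predict it additively once a set of size comparable to the group is removed.

Let $M$ bound the regularity parameters and inverse margins, and let $\Gamma=(M/\epsilon)^{O(d)}$. If the group contains at least $\Gamma$ of the $D$ features, then $\Gamma\log D$ samples and $\Gamma D\log^2D$ operations recover the variable at resolution $\epsilon$, up to relabelling. When the data consist of such groups with distinguishable latent variables, together with independent nuisance features, we correctly partition all but an $\epsilon$ fraction of the grouped features in nearly quadratic time. The number of groups is unknown. Neither it nor the total intrinsic dimension enters the bounds. We also show that partitioning needs a sample size exponential in $d$ and cannot be done from second moments alone.

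## 1. Introduction

An embedding of a high-dimensional dataset is most informative when few latent variables govern the data. When many processes are recorded together, a graph built from all features must resolve all of them at once. The number of samples needed then grows exponentially with their total dimension.

Peterfreund, Lindenbaum, Kluger and Landa (2025) proposed to divide the features into $K$ groups, each smooth on its own graph, and to embed the groups separately. In their analysis, each group is a noiseless Gaussian linear image of a private manifold and a shared one. They compute the limit of a variant of their objective and show, for $K=2$, that this limit is minimized at the correct partition. They leave open how to choose $K$, how to optimize efficiently, and how to treat nuisance features.

Behind these questions is a more basic one. *Can one latent variable be extracted at a cost set by its own dimension, whatever else the data contain?* For example, a biologist may know one cell-cycle gene and want the phase of each cell, with no model for the remaining genes.

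There are three obstacles. Correlation does not reveal which features belong together when the latent variables are dependent and the features are nonlinear. A functional relation may involve $d+1$ features, which suggests a search over $D^{d}$ subsets. Finally, noise hides the low-dimensional support of every small set of features.

We overcome these obstacles for groups whose embedding contains a small random linear term.

- **Recovery from one feature (Theorem 4.3).** Given one feature of a sufficiently large group, we recover its latent variable in time nearly linear in $D$, from a number of samples logarithmic in $D$. The remaining features must be chosen before the random term and satisfy one non-predictability condition. They need no smoothness, independence or low-dimensional structure.
- **Partitioning (Theorem 4.5).** We approximately recover a partition into an unknown number of such groups, and discard any number of independent nuisance features. Subject to the separation conditions of Assumption 4.4, the latent variables may be dependent, overlapping or nested.
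- **Lower bounds (Propositions 4.6 and 4.7).** Partitioning requires $M^{\Omega(d)}$ samples for large $M$, and exact second moments do not suffice. Without the random term, even detecting a group can have statistical query complexity of order $D^{d}$.

Our algorithm uses Laplacian scores but does not minimize the objective of Peterfreund et al. Its constants are very large, and we make no claim about practical performance.

## 2. Related Work

The closest work is Peterfreund et al. (2025), from which we take the problem, the Gaussian embedding, and the use of Laplacian scores (He et al., 2005) to compare graphs. Their model is a special case of ours (Section 5). Product-manifold methods (Zhang et al., 2021; Segal et al., 2024) assume independent factors and start from the Laplacian of the full data.

Variable clustering has finite-sample guarantees for linear factor models (Bing et al., 2020). Kim and Zhou (2026) allow nonlinear mixing and dependent factors. Their guarantee assumes that each factor has a feature of its own, and that thresholding a pairwise dependence measure identifies the features sharing a factor. We need neither assumption, although we need large groups and a random perturbation. Regression-based subspace clustering (Soltanolkotabi et al., 2014; You et al., 2016) uses only second moments, which are insufficient here by Proposition 4.6.

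Multi-view methods identify dependent latent variables when the grouping of the features is known (Lederman & Talmon, 2018; Yao et al., 2024). Theorem 4.5 learns the grouping.

Several of our tools are borrowed. Random perturbations were used to avoid parity-type hardness by Kalai et al. (2009). We use the elastic net (Zou & Hastie, 2005), self-supervised denoising (Batson & Royer, 2019), and random thresholds from reproducible learning (Impagliazzo et al., 2022). Lemma C.5 is a quantitative form of an argument of Hunt and Kaloshin (1999). Choosing from a short list using a little trusted information follows Charikar et al. (2017), and our pruned sets resemble the good sets of Malliaris and Shelah (2014). Proposition 4.7 uses the Fourier method of Blum et al. (1994). The main new steps are Lemmas C.4 and C.7.

**Notations:** We write $|\cdot|$ for the Euclidean norm or the size of a set. For functions of one random sample, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ refer to $L^2$. The space of square-integrable functions of $Z$ is $L^2(Z)$. For a random vector $x$ and a closed subspace $V$, let
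$$\Delta(x,V)^2=\sum_i\operatorname{dist}(x_i,V)^2 .$$

## 3. Our Approach

Section 3.1 defines the graphs we use, and Section 3.2 explains how we select among them. The algorithms are stated in Appendix A.

### 3.1. Labellings, graphs and the Laplacian score

A *labelling* is a measurable map $Q$ from $\mathbb R^D$ to a countable set. Given an even number $N$ of independent samples, we pair samples with equal labels as far as possible and then pair the leftovers. The pairing rule looks only at the labels. Let $W$ be the adjacency matrix of this matching. The Laplacian score of a function $h$ and its population counterpart are
$$\hat s(h,Q)^2=\frac1{2N}\sum_{i,j}W_{ij}\big(h(y^{i})-h(y^{j})\big)^2,\qquad s(h,Q)=\operatorname{dist}\big(h,L^2(Q(y))\big).$$

**Proposition 3.1.** *Let $|h|\le L$, and suppose that $Q(y)$ lies in a fixed set of $J$ labels with probability at least $1-\delta$. For every $\alpha>0$, with probability at least $1-5e^{-2N\alpha^2}$,*
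$$|\hat s(h,Q)^2-s(h,Q)^2|\le L^2(7\alpha+2\delta+2J/N).$$

### 3.2. From one feature to its latent variable

We call the given feature the *anchor*. We first regress it on nested random sets of features with an elastic net. This yields a list whose length does not depend on $D$. Most of the list may be irrelevant, but it contains many members of the anchor's group. The reason is that a convex regression residual depends monotonically on its target. Outside features are therefore unlikely to cancel the residual's correlation with the latent variable.

Next we denoise the listed features and build a graph from every $4d$ of them. One of these graphs resolves the latent variable and nothing else. There are too many graphs to test against the anchor, which could be smooth on a wrong one by chance. We therefore reduce them to a few families, using the fact that $4d$ smooth group members force the other good members of the list to be smooth.

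The anchor then selects among these families. We can use it a second time because, with high probability, the list does not depend on a small independent component of its random perturbation.

## 4. Analysis

Fix an integer $d\ge1$ and a number $M\ge\max(d,2)$. All proofs are in Appendix C.

**Assumption 4.1 (one structured group).** The latent variable $x$ lies in a compact subset $\mathcal M$ of the unit ball of $\mathbb R^r$, where $r\le M$. For each $\delta\in(0,1]$, the set $\mathcal M$ contains a $\delta$-net of size at most $(M/\delta)^d$.

For a set $B\subseteq[D]$, fix any joint law of $x$ and $(y_c)_{c\notin B}$. Then draw independent vectors $p_b\sim\mathcal N(0,I_r)$, once for all samples, and set
$$y_b=F_b(x)+\xi_b,\qquad F_b(x)=f_b(x)+\sigma\,p_b\cdot x\qquad(b\in B).\tag{1}$$
The functions $f_b$ are fixed, $M$-Lipschitz and bounded by $1$, and $1/M\le\sigma\le1$. Given $x$ and $(y_c)_{c\notin B}$, the noises $\xi_b$ are independent, centered and bounded by $M$. The conditional law of $\xi_b$ depends only on $b$, $x$ and $p_b$.

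**Assumption 4.2 (non-predictability).** There is a fixed set $E\supseteq B$ of at most $M|B|$ features such that $\Delta(x,V)\ge1/M$. Here $V$ is the closed span of the constants and of all bounded functions of a single feature $y_c$ with $c\notin E$.

The features in $E\setminus B$ are unrestricted. The features outside $E$ may determine $x$, as long as they do not do so additively. If $|B|\ge D/M$, the assumption holds whenever $x$ has total variance at least $M^{-2}$.

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1/2)$ and $\Gamma=(M/\epsilon)^{Cd}$. Suppose that Assumptions 4.1 and 4.2 hold and $|B|\ge\Gamma$. Fix $a\in B$.*

*Given $a,d,M,\epsilon$, Algorithm 1 uses at most $\Gamma\log D$ samples and $\Gamma D\log^2D$ arithmetic operations, and returns a labelling $\hat Q$. With probability at least $1-\epsilon$, there is a measurable function $q$ on $\mathcal M$ such that:*

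1. *$q$ takes at most $\Gamma$ values, and each of its level sets has diameter at most $\epsilon$;*
2. *a fresh sample satisfies $\hat Q(y)=q(x)$ with probability at least $1-\epsilon$.*

*If $\xi_b=0$ for all $b\in B$, the noiseless variant of the algorithm needs only $|B|\ge(M/\epsilon)^C$.*

The outer probability is over the vectors $p_b$, the samples and the algorithm's randomness. Apart from the stated error, the label locates $x$ to within $\epsilon$ and is a function of $x$ alone.

We now consider a full partition.

**Assumption 4.4 (many groups).** The features are divided into sets $B_0,B_1,\dots,B_K$, and the latent variables $x^{(1)},\dots,x^{(K)}$ have any fixed joint law. For $k\ge1$, the pair $(B_k,x^{(k)})$ is generated as in Assumption 4.1, with independent Gaussian vectors. All features are independent given the latent variables. The nuisance features in $B_0$ are bounded by $M$ and independent of the latent variables. In addition:

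- **(a)** For $j\ne k$, at least one of $\Delta(x^{(j)},L^2(x^{(k)}))$ and $\Delta(x^{(k)},L^2(x^{(j)}))$ is at least $1/M$.
- **(b)** Each $k$ belongs to a set $\mathcal J_k$ of at most $M$ groups, with at most $M|B_k|$ features in total, such that $\Delta(x^{(k)},V_k)\ge1/M$. Here $V_k$ is the closed span of the constants and the spaces $L^2(x^{(j)})$ with $j\notin\mathcal J_k$.

Some condition like (a) is necessary, since two identically generated groups with the same latent variable cannot be separated. Write $D_+=D-|B_0|$.

**Theorem 4.5.** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1/2)$ and $\Gamma=(M/\epsilon)^{Cd}$. Suppose that Assumption 4.4 holds and $|B_k|\ge\Gamma$ for all $k\ge1$.*

*Given only $d,M,\epsilon$, Algorithm 2 uses at most $\Gamma\log D$ samples and $\Gamma D^2\log^2D$ operations, and returns disjoint clusters of features. With probability at least $1-\epsilon$:*

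1. *no cluster contains a nuisance feature;*
2. *outside an exceptional set of size at most $\epsilon D_+$, two non-nuisance features share a cluster if and only if they share a group;*
3. *if every group has more than $2\epsilon D_+$ features, the returned number $\hat K$ equals $K$.*

*If the groups are noiseless, $|B_k|\ge(M/\epsilon)^C$ suffices.*

The next result shows that the exponent in the sample size has the right order in $d$.

**Proposition 4.6.** *Let $d\ge2$, $M\ge\max(d,4\sqrt d)$ and $2000\le D\le e^{M^2/2}/100$. Consider noiseless instances of Assumption 4.4 with $K=2$, $B_0=\emptyset$ and $|B_1|,|B_2|\ge D/3$. No procedure using*
$$N\le\tfrac14\big\lfloor M/(2\sqrt d)\big\rfloor^{(d-1)/2}$$
*samples achieves conclusion 2 of Theorem 4.5, with $\epsilon=1/10$, with probability $2/3$ on every instance. For $d\ge4$, the same holds for procedures that see only the exact first and second moments of $y$.*

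For fixed $d$ and large $M$, this range of $D$ includes the group sizes required by Theorem 4.5.

The random term in (1) also has a computational role. Let $P\ge n>d$, with $P$ prime. Let $\mathbb P_0$ be uniform on $\mathbb F_P^D$. For an injection $\pi:[n]\to[D]$ with $\pi(1)=1$, define $\mathbb P_\pi$ as follows. Draw a uniform polynomial $x$ of degree less than $d$, set $y_{\pi(i)}=x(i)$, and draw the other features independently and uniformly.

Identify field elements with $0,1/P,\dots,(P-1)/P$, and identify $x$ with its coefficient vector divided by $\sqrt d$. Then Assumptions 4.1 and 4.2 hold with $M=2Pd$, except that $\sigma=0$. Any $d$ features of the group determine $x$.

**Proposition 4.7.** *Let $D\ge2n$. Suppose that an algorithm makes $m$ queries for means of $[-1,1]$-valued functions, each answered to within $\tau$. If it distinguishes $\mathbb P_0$ from every $\mathbb P_\pi$ with probability $2/3$, then*
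$$m/\tau^2\ge\tbinom{D-1}{d}\big/(3P^{2n}).$$

Repeating every column equally often enlarges the group without changing this testing problem.

## 5. Examples

**A shared manifold.** In the model of Peterfreund et al. (2025, Eq. 15), each group sees a private variable and a shared one, all independent. After a common rescaling, this is (1) with $f_b=\xi_b=0$, provided that the group sizes are within a factor $M^2$. Conditions (a) and (b) hold with $\mathcal J_k=\{k\}$ when the private variances are at least $M^{-2}$. Theorem 4.5 then applies for every $K$.

**Nested processes.** Suppose that every group has at least $D_+/M$ features. Taking $\mathcal J_k=[K]$ reduces (b) to a lower bound on the variance of $x^{(k)}$, so (a) is the only restriction on dependence. For example, the latent variables may be $u$, $v$ and $(u,v)$. This models genes responding to location, to time, or to both.

**No private variables.** Let $z\in[-1,1]^m$, and let $S_1,\dots,S_K$ be nonempty sets of at most $d$ coordinates, none containing another. Suppose that the conditional density of $z_{S_k}$, given the other coordinates, is at least $c$ times the uniform density. Put
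$$x^{(k)}=\Big(z_{S_k},\ \prod_{i\in S_k}z_i\Big)\Big/\sqrt{d+1}.$$
Under the uniform law on $z_{S_k}$, the product is orthogonal to every function that omits one of its variables. With $\mathcal J_k=\{k\}$, this gives $\Delta(x^{(k)},V_k)^2\ge c\,3^{-d}/(d+1)$. Hence (a) and (b) hold with $M$ depending only on $c$ and $d$, even when $K=\binom md$.

## 6. Discussion

Under our assumptions, the unmodelled part of the data affects the sample size only through $\log D$, and the running time only through $D\log^2D$. The dimension $d$ does not appear in the exponent of $D$.

Several questions remain. The constant $C$ is far from optimized. We do not know whether noisy groups must have size exponential in $d$, or what the weakest substitute for Assumption 4.2 is. Our partition may misplace an $\epsilon$ fraction of the features. Finally, the proof does not cover outside features chosen after the vectors $p_b$ are revealed.

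## A. The Algorithms

The parameters are specified in Appendix B.

**Algorithm 1 (recovery from the anchor $a$).** Clip every feature to $[-L,L]$. Empirical means $\hat{\mathbb E}$ use a first batch of samples, and scores use an independent second batch. If $|\Lambda|>\ell$, or if a step is undefined, return a constant labelling.

1. *Screen.* Draw independent uniform marks $U_c\in(0,1]$ and put $A_j=\{c\ne a:U_c\le2^{-j}\}$. For $0\le j<\lceil\log_2D\rceil$, minimize
$$\tfrac12\hat{\mathbb E}\Big(y_a-\sum_{c\in A_j}w_cy_c\Big)^2+\lambda\|w\|_1+\tfrac\mu2|w|^2$$
to within $\iota$ over $\|w\|_1\le L^2/\lambda$. For $c\in A_j\setminus A_{j+1}$, let $\hat w_c$ be its coefficient in this solution. Set the remaining $\hat w_c$ to zero. Draw $\omega$ uniformly from $[\omega_0,2\omega_0]$ and put $\Lambda=\{c:|\hat w_c|>\omega\}$.

2. *Denoise.* For $c\in\Lambda$, minimize $\hat{\mathbb E}(y_c-\sum_{e\notin\{a,c\}}v_ey_e)^2$ to within $\iota$ over $\|v\|_1\le\nu$. Let $h_c(y)$ be the fitted value clipped to $[-L,L]$. In the noiseless variant, put $h_c=y_c$ instead.

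3. *Build graphs.* Draw independent uniform shifts $\tau_c\in[0,\theta_1)$. For each $t$-element set $S\subseteq\Lambda$, put
$$Q_S(y)=\big(\lfloor(h_c(y)+\tau_c)/\theta_1\rfloor\big)_{c\in S}.$$
Let $\mathcal Q$ be this family. For $Q\in\mathcal Q$, put $P_i(Q)=\{c\in\Lambda:\hat s(h_c,Q)\le\theta_i\}$.

4. *Form candidates.* For each $t$-element set $H\subseteq\Lambda$, put $\mathcal W(H)=\{Q\in\mathcal Q:H\subseteq P_3(Q)\}$.
   - Start from $X(H)=\bigcap_{Q\in\mathcal W(H)}P_4(Q)$.
   - For each $Q\notin\mathcal W(H)$ in turn, remove $P_2(Q)$ from $X(H)$ if $|X(H)\cap P_2(Q)|\ge2tR$.

   Then scan all $H$ in a fixed order. Declare $H$ a *candidate* if $X(H)$ has at least $T/4$ elements outside the sets $X(H')$ of earlier candidates.

5. *Test.* For each candidate, put $\Omega(H)=\max_{Q\in\mathcal W(H)}\hat s(y_a,Q)^2$. Keep the candidates for which $\Omega$ is within $\theta_5^2/2$ of its minimum. Let $\hat X$ be the intersection of $P_6(Q)$ over all kept $H$ and all $Q\in\mathcal W(H)$.

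6. *Output.* With fresh uniform shifts $\tau'_c\in[0,\eta)$, return
$$\hat Q(y)=\big(\lfloor(h_c(y)+\tau'_c)/\eta\rfloor\big)_{c\in\hat X}.$$

The returned function does not read coordinate $a$ of its argument.

**Algorithm 2 (partitioning).** Put $\beta_1=\epsilon^2/18$, $\gamma=\beta_1/M^4$, $L_1=3M/\beta_1$ and $\epsilon_1=\gamma^2/(200L_1^2)$.

1. For every $a\in[D]$, run Algorithm 1 with accuracy $\epsilon_1$ to obtain $\hat Q_a$. All runs share the same two batches.
2. On a third batch, compute $Z(c,a)=\hat s(y_c,\hat Q_a)^2$. Compute $Z(c,0)$ in the same way from the constant labelling.
3. Discard $c$ if $Z(c,0)-Z(c,c)<\gamma^2/2$. Let $D'$ be the number of remaining features.
4. Join two remaining features $a,c$ if both $Z(c,a)\le Z(c,c)+\gamma^2/2$ and $Z(a,c)\le Z(a,a)+\gamma^2/2$.
5. Repeatedly delete the vertices of an induced three-vertex path until none exists. Return the remaining cliques, and the number $\hat K$ of those with more than $\epsilon D'$ vertices.

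## B. Algorithmic Details

**Parameters.** Algorithm 1 uses the following values, defined in order:
$$\beta=\frac{\epsilon}{40},\quad t=4d,\quad L=\frac{3M}\beta,\quad \lambda=\frac{\beta^2}{4M^5},\quad R=\frac{128ML^6}{\lambda^3},\quad T=\lceil32tR^2\rceil,$$
$$T'=128MT,\quad \mu=\frac{T'L^4}\lambda,\quad \omega_0=\frac\lambda\mu,\quad \ell=RT=\frac{L^2}{\mu\omega_0^2},\quad \zeta=\frac{\beta\omega_0}{16\ell L},$$
$$\kappa=\frac{\beta}{2ML(16MT')^2},\quad \eta=\kappa\epsilon^3,\quad \theta_6=\frac{\beta\epsilon\eta\zeta}{24\ell L^4},\quad \theta_i=\theta_{i+1}^4\quad(0\le i\le5).$$
Since $d\le M$, these numbers and their inverses are at most $(M/\epsilon)^{O(1)}$. The choice of $\theta_6$ ensures that
$$24L^3\sqrt d\,\theta_6\le\kappa,\qquad 8RLM^2\theta_6\le\beta\zeta,\qquad 4Lt\theta_6\le\beta,\qquad 2\ell\theta_6\le\beta\epsilon\eta.\tag{2}$$
Finally, put
$$\delta_0=\frac{\theta_0\sqrt\beta}{6L},\qquad \nu^2=\frac2\beta\Big(\frac M{\delta_0}\Big)^d,\qquad \iota=\min\Big\{\frac{\theta_0^2}{6(1+\nu)^2},\ \frac{\zeta^2}{4(1+L^2/\lambda)^2}\Big\}.$$
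Write $n=|B|-1$. We need $n\ge16T$, and in the noisy case also $n\ge128L^2\nu^2/\theta_0^2$. These follow from the hypotheses of Theorem 4.3 for large $C$.

**Sample sizes.** By Hoeffding's inequality, a first batch of size $O(L^4\iota^{-2}\log(D/\beta))$ estimates all clipped second moments to within $\iota$, except with probability $\beta$.

Each labelling in $\mathcal Q$ has at most $(2L/\theta_1+2)^t$ values, and at most $(\ell+1)\ell^t$ scores are computed. By Proposition 3.1, a second batch of size $(M/\epsilon)^{O(d)}$ gives
$$|\hat s^2-s^2|\le\theta_0^2,\qquad\text{and hence}\qquad|\hat s-s|\le\theta_0,\tag{3}$$
for all of them, except with probability $\beta$.

**Computational complexity.** After splitting the coefficients into positive and negative parts, each regression is a convex quadratic problem on a scaled simplex. Its curvature constant $C_f$ is polynomial in $L,\mu,\nu,1/\lambda$ and does not depend on $D$. The Frank–Wolfe method reaches error $\iota$ in $O(C_f/\iota)$ iterations (Jaggi, 2013, Theorem 1). Each iteration costs one pass over the batch, and there are at most $\lceil\log_2D\rceil+\ell$ regressions.

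The remaining steps cost $(M/\epsilon)^{O(d)}D$. This proves the resource bounds in Theorem 4.3.

In Algorithm 2, Step 5 can be done by inserting vertices one at a time into a disjoint union of cliques. The neighborhood of a new vertex is empty, is exactly one clique, or exhibits an induced path, which we delete. This takes $O(D)$ operations per vertex. The resource bounds in Theorem 4.5 follow.

## C. Proofs

*Proofs overview.* Section C.1 contains general estimates. Section C.2 shows that the list contains many well-denoised members of $B$. Section C.3 analyzes the selection of graphs and proves Theorem 4.3. Section C.4 deduces Theorem 4.5, and Section C.5 proves the lower bounds.

Inner products are always taken with the Gaussian vectors held fixed. In Sections C.1–C.3, features are clipped.

Call a vector $p$ *typical* if $|p|^2\le M/\beta$, and call $b\in B$ typical if $p_b$ is. Each $b$ is typical with probability at least $1-\beta$. For typical $b$, clipping has no effect, and $F_b$ is $L$-Lipschitz and bounded by $L$. Moreover,
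$$\xi_b\ \text{is orthogonal to every square-integrable function of }x\text{ and }(y_c)_{c\ne b}.\tag{4}$$

### C.1. Preliminary estimates

*Proof of Proposition 3.1.* Given the labels, $\hat s^2$ is a sum of $N/2$ independent terms in $[0,4L^2/N]$. It is within $4L^2\alpha$ of its conditional mean, except with probability $2e^{-4N\alpha^2}$.

This conditional mean differs from $N^{-1}\sum_i\operatorname{Var}(h\mid Q=Q(y^i))$ by at most $2L^2/N$ per leftover sample. The latter average is within $L^2\alpha$ of $s^2$, except with probability $2e^{-2N\alpha^2}$.

There is at most one leftover per observed label. Their number is therefore at most $J+N(\delta+\alpha)$, except with probability $e^{-2N\alpha^2}$. ∎

**Lemma C.1.** *Let $\mathcal V\subseteq L^2$ be a closed subspace, $F\in L^2$, $\tau>0$ and $p\sim\mathcal N(0,I_r)$. Some unit vector $e$ satisfies $\operatorname{dist}(e\cdot x,\mathcal V)\ge\Delta(x,\mathcal V)/\sqrt M$, and*
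$$\Pr_p\big[\operatorname{dist}(F+\tau p\cdot x,\mathcal V)\le\gamma\big]\le\frac{\gamma\sqrt M}{\tau\,\Delta(x,\mathcal V)}.$$

*Proof.* Since $r\le M$, one of the coordinate vectors serves as $e$. On every line parallel to $e$, the event is an interval of length at most $2\gamma/(\tau\operatorname{dist}(e\cdot x,\mathcal V))$. The standard Gaussian density is less than $1/2$. ∎

For a set $A$ of features and a target $F\in L^2$, let $w(A,F)$ minimize
$$\mathcal E(w)=\tfrac12\Big\|F-\sum_{c\in A}w_cy_c\Big\|^2+\lambda\|w\|_1+\tfrac\mu2|w|^2 .$$
Denote its residual by $u(A,F)=F-\sum_cw_cy_c$.

**Lemma C.2.** *Let $(w,u)$ and $(w',u')$ correspond to targets $F$ and $F'$, with the same set $A$.*

1. *We have $\mu|w_c|=(|\langle u,y_c\rangle|-\lambda)_+$ for $c\in A$. If $\|F\|\le L$, then $\|w\|_1\le L^2/\lambda$ and $|w_c|\le L^2/\mu$.*
2. *We have $\|u-u'\|^2+\mu|w-w'|^2\le\langle u-u',F-F'\rangle$. In particular, $\|u-u'\|$ and $|w-w'|$ are at most $\|F-F'\|$.*
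3. *Every $v$ supported in $A$ satisfies $\mathcal E(v)-\mathcal E(w)\ge\frac\mu2|v-w|^2$.*

*Proof.* Optimality gives $\langle u,y_c\rangle=\lambda g_c+\mu w_c$, where $g_c$ is a subgradient of the absolute value at $w_c$. Together with $\mathcal E(w)\le\|F\|^2/2$, this gives part 1. Monotonicity of subgradients gives
$$\Big\langle u-u',\sum_c(w_c-w'_c)y_c\Big\rangle\ge\mu|w-w'|^2 .$$
Adding $\|u-u'\|^2$ proves the first claim of part 2. The second follows from Cauchy–Schwarz and $\mu\ge1$. Part 3 is strong convexity. ∎

### C.2. Denoising and screening

Let $B'$ be the set of typical members of $B\setminus\{a\}$. Call $b\in B'$ *redundant* if some $v$ supported in $B'\setminus\{b\}$ satisfies
$$\|v\|_1\le\nu,\qquad\Big\|F_b-\sum_cv_cy_c\Big\|\le\theta_0/2.$$

**Lemma C.3.** *If $m=|B'|\ge(8L\nu/\theta_0)^2$, then all but $\beta m$ members of $B'$ are redundant.*

*Proof.* Replace $x$ by its nearest point in a $\delta_0$-net. This changes each $F_b$ by at most $L\delta_0$, and the resulting functions $\bar F_b$ span a space of dimension at most $(M/\delta_0)^d$.

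Let $\mathbf F,\bar{\mathbf F}:\mathbb R^{B'}\to L^2$ have columns $F_b$ and $\bar F_b$. Let $\Pi$ be the orthogonal projection onto $(\ker\bar{\mathbf F})^\perp$. Then
$$\operatorname{tr}\Pi\le(M/\delta_0)^d,\qquad\|\mathbf F(I-\Pi)\|_{\rm HS}^2=\|(\mathbf F-\bar{\mathbf F})(I-\Pi)\|_{\rm HS}^2\le mL^2\delta_0^2 .$$
By Markov's inequality, all but $\beta m$ indices $b$ satisfy both
$$\Pi_{bb}\le\nu^2/m,\qquad\|\mathbf F(I-\Pi)e_b\|\le L\delta_0\sqrt{2/\beta}\le\theta_0/4.$$
For such $b$, put $v=\Pi e_b-\Pi_{bb}e_b$. Then $v_b=0$ and $|v|^2\le\Pi_{bb}$, so $\|v\|_1\le\nu$. Also,
$$F_b-\sum_cv_cy_c=\mathbf F(I-\Pi)e_b+\Pi_{bb}F_b-\sum_cv_c\xi_c .$$
The noises are mutually orthogonal. The norm of the right side is therefore at most $\theta_0/4+2L\nu/\sqrt m\le\theta_0/2$. ∎

Write $p_a=p^\circ+\zeta p'$, where $p^\circ\sim\mathcal N(0,(1-\zeta^2)I_r)$ and $p'\sim\mathcal N(0,I_r)$ are independent. Put $F^\circ=f_a+\sigma p^\circ\cdot x$.

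Define $w^\circ$ in the same way as $\hat w$, using the population solutions $w(A_j,F^\circ)$, and let
$$\Lambda^\circ=\{c:|w^\circ_c|>\omega\}.$$
This list does not depend on $p'$. Let $j_*$ satisfy $16T\le n2^{-j_*}<32T$, and put $A=A_{j_*}$. The level $j_*$ is among those used in Step 1.

**Lemma C.4 (screening).** *With probability at least $1-26\beta$, all of the following hold:*

- *$a$ is typical and $|A\cap E|\le T'$;*
- *$\Lambda=\Lambda^\circ$ and $|\Lambda|\le\ell$;*
- *$\Lambda$ contains a set $G\subseteq A\cap B'$ of size $T$ with $\|h_b-F_b\|\le\theta_0$ for all $b\in G$.*

*The set $G$ is determined by the marks and the Gaussian vectors.*

*Proof.* Put $I=B\cap(A\setminus A_{j_*+1})$. The size of $I$ is binomial with mean in $[8T,16T)$. The size of $A\cap E$ is binomial with mean less than $64MT$. We exclude failure of the following events, using Markov's inequality, Chebyshev's inequality and Appendix B.

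| Event | Failure probability at most |
|---|---|
| $p_a,p^\circ,p'$ are typical | $3\beta$ |
| $\lvert I\rvert\ge4T$ and $\lvert A\cap E\rvert\le T'$ | $2\beta$ |
| $\lvert B'\rvert\ge n/2$ | $2\beta$ |
| All second moments are estimated to within $\iota$ | $\beta$ |

*The list is short and stable.* Let $m_j$ be the minimum of $\mathcal E$ on $A_j$, with target $F^\circ$. Lemma C.2(3) gives
$$m_{j+1}-m_j\ge\frac\mu2\sum_{c\in A_j\setminus A_{j+1}}(w^\circ_c)^2 .$$
Since $0\le m_j\le L^2/2$, summing gives $|w^\circ|^2\le L^2/\mu$. Hence $|\Lambda^\circ|\le\ell$, and at most $4\ell$ coordinates have $|w_c^\circ|\ge\omega_0/2$.

By (4), replacing the target $y_a$ by $F_a$ changes the population objective by a constant. Each solution computed in Step 1 is therefore within $2(1+L^2/\lambda)^2\iota$ of optimal for the target $F_a$. By Lemma C.2(3), it is within $\zeta L$ of $w(A_j,F_a)$.

Since $\|F_a-F^\circ\|\le\zeta L$, Lemma C.2(2) now gives $\|\hat w-w^\circ\|_\infty\le2\zeta L$. The two lists can differ only if $\omega$ is within $2\zeta L$ of some $|w_c^\circ|$. This has probability at most $4\ell\cdot4\zeta L/\omega_0=\beta$.

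*Outside features cannot cancel the signal.* For $p\in\mathbb R^r$, define
$$u_p=u(A\setminus E,\ f_a+\sigma p\cdot x),\qquad v(p)=\mathbb E[u_p\,x]\in\mathbb R^r .$$
The map $v$ is determined by the marks, because the law of $x$ and the features outside $B$ is fixed. By Assumption 4.2 and Lemma C.1, some unit vector $e$ has $\operatorname{dist}(e\cdot x,V)^2\ge M^{-3}$.

For $z>0$, the difference $u_{p+ze}-u_p$ lies in $\sigma z\,e\cdot x+V$. Lemma C.2(2) therefore gives
$$\sigma z\;e\cdot\big(v(p+ze)-v(p)\big)\ \ge\ \|u_{p+ze}-u_p\|^2\ \ge\ \sigma^2z^2M^{-3}.$$
Thus $e\cdot v$ increases at rate at least $M^{-4}$ along every line parallel to $e$. On each such line, the set where $|e\cdot v|<\beta M^{-4}$ has length at most $2\beta$. The density of $e\cdot p^\circ$ is at most $1/2$. Hence, except with probability $\beta$,
$$|v(p^\circ)|\ge\beta M^{-4}.\tag{5}$$

*Many group members correlate with the residual.* Condition on the marks and on $p^\circ$, and assume (5). For $b\in B\setminus\{a\}$, the variable
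$$\langle u_{p^\circ},F_b\rangle=\langle u_{p^\circ},f_b\rangle+\sigma p_b\cdot v(p^\circ)$$
is Gaussian with standard deviation at least $\beta M^{-5}$. Its absolute value is less than $5\lambda$ with probability at most $4\lambda M^5/\beta=\beta$.

Call $b\in I$ *good* if it is typical, is redundant, and satisfies $|\langle u_{p^\circ},F_b\rangle|\ge5\lambda$. In the noiseless variant, omit redundancy.

The marks are independent of the Gaussian vectors. Using Lemma C.3, the expected number of members of $I$ that are not good, counted on the event that (5) holds and $|B'|\ge n/2$, is at most $3\cdot16T\beta$. By Markov's inequality, we may exclude a further event of probability $16\beta$ and assume that fewer than $3T$ members are not good. Let $G$ consist of the $T$ good members with smallest indices.

*Good members enter the list.* Let $w=w(A,F^\circ)$ and $u=u(A,F^\circ)$. Holding the coordinates in $E$ fixed shows that
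$$u=u\Big(A\setminus E,\ F^\circ-\sum_{c\in A\cap E}w_cy_c\Big).$$
By Lemma C.2(1,2), $\|u-u_{p^\circ}\|\le T'L^3/\mu=\lambda/L$. For $b\in G$, equation (4) then gives $|\langle u,y_b\rangle|\ge4\lambda$. Hence $|w_b^\circ|\ge3\lambda/\mu>\omega$, so $b\in\Lambda^\circ$.

*Good members are denoised.* This is immediate in the noiseless variant. Otherwise, by (4), the population loss in Step 2 for $b\in G$ is
$$\|\xi_b\|^2+\Big\|F_b-\sum_cv_cy_c\Big\|^2 .$$
The computed solution has excess loss at most $3(1+\nu)^2\iota\le\theta_0^2/2$. By redundancy, its distance from $F_b$ is at most $\theta_0$. Clipping does not increase this distance.

The excluded probabilities sum to $(8+1+1+16)\beta=26\beta$. ∎

### C.3. Selecting the graph

**Lemma C.5.** *Condition on marks with $|A\cap B|\le T'$. With probability at least $1-\beta$, every $t$-element set $S\subseteq A\cap B'$ satisfies*
$$\max_{b\in S}|F_b(z)-F_b(z')|\ge\kappa|z-z'|^3\qquad\text{for all }z,z'\in\mathcal M.\tag{6}$$

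*Proof.* Suppose that (6) fails with $\delta<|z-z'|\le2\delta$, where $\delta=2^{-k}$ and $k\ge0$. Move both points to a fixed net of radius $\kappa\delta^3/L$. The new points are at least $\delta/2$ apart, and their values under each $F_b$, $b\in S$, differ by at most $10\kappa\delta^3$.

For a fixed pair of such net points, these differences are independent Gaussians with standard deviation at least $\delta/(2M)$. Each is that small with probability at most $16M\kappa\delta^2$. A union bound over the pairs and over all $t$-element subsets of $A\cap B$ gives
$$\Big(\frac{ML}{\kappa\delta^3}\Big)^{2d}(T')^{4d}(16M\kappa\delta^2)^{4d}=(\beta\delta/2)^{2d}\le\beta\delta/2 .$$
Summing over $k$ completes the proof. ∎

From now on, assume the conclusions of Lemmas C.4 and C.5, and (3). Put $\rho(Q)=\Delta(x,L^2(Q(y)))$.

If $x,x'$ are independent draws from the conditional law given the label, then $\mathbb E|x-x'|^2=2\rho(Q)^2$ and $\mathbb E(F_b(x)-F_b(x'))^2=2s(F_b,Q)^2$. In particular,
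$$s(F_b,Q)\le L\rho(Q)\qquad\text{for typical }b.\tag{7}$$

**Lemma C.6.** *Let $Q\in\mathcal Q$ and $1\le i\le5$. Each of the following statements implies the next:*
$$|P_i(Q)\cap G|\ge t;\qquad L\rho(Q)\le\theta_{i+1}/2;\qquad G\subseteq P_{i+1}(Q).$$

*Proof.* Under the first statement, $t$ members of $G$ have $s(F_b,Q)\le\theta_i+2\theta_0\le3\theta_i$. Jensen's inequality and (6) give
$$8\kappa^2\rho(Q)^6\le\kappa^2\,\mathbb E|x-x'|^6\le2t(3\theta_i)^2 .$$
Hence $\rho(Q)^3\le3\sqrt d\,\theta_{i+1}^4/\kappa$, and (2) yields the second statement.

Under the second statement, (7) gives $\hat s(h_b,Q)\le\theta_{i+1}/2+2\theta_0\le\theta_{i+1}$ for every $b\in G$. ∎

Let $S^*$ consist of the $t$ smallest members of $G$, and put $Q^*=Q_{S^*}$.

For $c\in S$, the function $h_c$ varies by at most $\theta_1$ on each level set of $Q_S$. Thus $s(h_c,Q_S)\le\theta_1/2$, and so $S\subseteq P_1(Q_S)$. It follows that every family $\mathcal W(H)$ is nonempty. Lemma C.6 also gives
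$$G\subseteq P_2(Q^*).\tag{8}$$

**Lemma C.7 (few candidates).** *There are at most $4R$ candidates. One of them, $H^\circ$, satisfies $Q^*\in\mathcal W(H^\circ)$ and $L\rho(Q)\le\theta_5/2$ for every $Q\in\mathcal W(H^\circ)$.*

*Proof.* Each candidate covers at least $T/4$ new elements of a list of size at most $RT$. This proves the first claim.

Consider $H=S^*$. By Lemma C.6, each $Q\in\mathcal W(S^*)$ has $G\subseteq P_4(Q)$. Hence $X(S^*)$ initially contains $G$.

If $Q\notin\mathcal W(S^*)$, then $|P_2(Q)\cap G|<t$, since otherwise Lemma C.6 would give $S^*\subseteq P_3(Q)$. There are at most $\ell/(2tR)=T/(2t)$ removals, and each removes fewer than $t$ members of $G$. The final set $X(S^*)$ therefore contains at least $T/2$ members of $G$.

Whether or not $S^*$ becomes a candidate, the candidates' sets together cover at least $T/4$ members of $G$. Some candidate $H^\circ$ thus satisfies
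$$|X(H^\circ)\cap G|\ge\frac T{16R}\ge2tR.$$
By construction, every $Q\notin\mathcal W(H^\circ)$ has $|X(H^\circ)\cap P_2(Q)|<2tR$. Together with (8), this forces $Q^*\in\mathcal W(H^\circ)$.

Finally, every $Q\in\mathcal W(H^\circ)$ has $P_4(Q)\supseteq X(H^\circ)$, which contains at least $t$ members of $G$. Lemma C.6 gives $L\rho(Q)\le\theta_5/2$. ∎

*Proof of Theorem 4.3.*

*The good candidate is kept.* By (4),
$$s(y_a,Q)^2=\|\xi_a\|^2+s(F_a,Q)^2\qquad(Q\in\mathcal Q).$$
By (3), every candidate has $\Omega(H)\ge\|\xi_a\|^2-\theta_0^2$. By (7) and Lemma C.7,
$$\Omega(H^\circ)\le\|\xi_a\|^2+\theta_5^2/4+\theta_0^2 .$$
Since $2\theta_0^2\le\theta_5^2/4$, the candidate $H^\circ$ is kept. For the same reason, every kept $H$ satisfies
$$s(F_a,Q)\le\theta_5\qquad\text{for all }Q\in\mathcal W(H).\tag{9}$$

*Every kept graph resolves $x$.* Consider a reference run of Steps 2–4, using $\Lambda^\circ$ in place of $\Lambda$ and the same samples and shifts. Its output depends only on $p^\circ$, the vectors $p_b$ with $b\ne a$, the algorithm's randomness, and the samples with column $a$ deleted. These are jointly independent of $p'$. The law of $x$ and $(y_c)_{c\ne a}$ also does not depend on $p'$.

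For this step, condition only on those quantities. The reference run has at most $4R$ candidates. For each candidate with a nonempty family, choose $Q^H\in\mathcal W(H)$ maximizing $\rho$.

Recall that $F_a=F^\circ+\sigma\zeta\,p'\cdot x$. If $L\rho(Q^H)>\theta_6/2$, Lemma C.1 gives
$$\Pr_{p'}\big[s(F_a,Q^H)\le\theta_5\big]\le2LM^2\theta_6^3/\zeta .$$
By (2), the union of these events has probability at most $\beta$. Exclude it.

On the event of Lemma C.4, the reference run is the actual run. Thus (9) implies $L\rho(Q)\le\theta_6/2$ for every $Q$ in a kept family. By Lemmas C.6 and C.7,
$$G\subseteq\hat X\subseteq P_6(Q^*).\tag{10}$$

*The retained features are nearly functions of $x$.* Put
$$q^*(x)=\big(\lfloor(F_b(x)+\tau_b)/\theta_1\rfloor\big)_{b\in S^*}.$$
A randomly shifted grid of width $w$ separates two numbers with probability at most their distance divided by $w$. The set $S^*$ and the functions $h_b$ do not depend on the shifts. Hence the mean of $\Pr[Q^*(y)\ne q^*(x)]$ over the shifts is at most $t\theta_0/\theta_1=t\theta_1^3$. By Markov's inequality and (2), except with probability $\beta$,
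$$\Pr[Q^*(y)\ne q^*(x)]\le t\theta_1^3/\beta\le\theta_6/(4L).$$

For $c\in S^*$, put $\psi_c=F_c$. For $c\in\hat X\setminus S^*$, put $\psi_c(x)=m_c(q^*(x))$, where $m_c$ is the conditional mean of $h_c$ given $Q^*$. Set $m_c=0$ on labels of probability zero. By (10), every $c\in\hat X$ satisfies
$$\mathbb E|h_c(y)-\psi_c(x)|\le\theta_6+\theta_0+2L\cdot\frac{\theta_6}{4L}\le2\theta_6 .$$

*The output.* Define
$$q(x)=\big(\lfloor(\psi_c(x)+\tau'_c)/\eta\rfloor\big)_{c\in\hat X}.$$
The mean of $\Pr[\hat Q(y)\ne q(x)]$ over the fresh shifts is at most $2\ell\theta_6/\eta\le\beta\epsilon$. This gives conclusion 2, except with probability $\beta$.

If $q(z)=q(z')$, then $|F_b(z)-F_b(z')|<\eta=\kappa\epsilon^3$ for all $b\in S^*$. By (6), $|z-z'|\le\epsilon$.

The value of $q$ is determined by $q^*$ and by its own $t$ coordinates in $S^*$. It therefore takes at most $(2L/\theta_1+2)^{2t}=(M/\epsilon)^{O(d)}$ values. This gives conclusion 1.

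The total failure probability is at most $31\beta<\epsilon$. ∎

### C.4. Partitioning

*Proof of Theorem 4.5.* Fix $k$, condition on the Gaussian vectors of the other groups, and put $E=\bigcup_{j\in\mathcal J_k}B_j$. Conditional expectation given all latent variables is a contraction. It fixes $x^{(k)}$ and maps the space $V$ of Assumption 4.2 into $V_k$. Hence
$$\Delta(x^{(k)},V)\ge\Delta(x^{(k)},V_k)\ge1/M,$$
and Theorem 4.3 applies to every anchor in $B_k$.

Call $b\in B_k$ *regular* if all of the following hold:

- $|p_b|^2\le M/\beta_1$;
- the run from $b$ satisfies the conclusions of Theorem 4.3, with a function $q_b$;
- $\operatorname{dist}(F_b,V_k)\ge\gamma$;
- $\operatorname{dist}(F_b,L^2(x^{(j)}))\ge\gamma$ for each $j\in\mathcal J_k$ with $\Delta(x^{(k)},L^2(x^{(j)}))\ge1/M$.

The last two conditions involve at most $M$ subspaces. By Lemma C.1, they fail with total probability at most $\gamma M^{7/2}\le\beta_1$. Each non-nuisance feature is thus irregular with probability at most $3\beta_1$. With probability at least $1-\epsilon/2$, at most $\epsilon D_+/3$ of them are irregular.

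Let $a\in B_k$ and $c$ be regular, so that $|y_c|\le L_1$. A squared population score is the least mean squared error of a predictor based on the label, and that predictor may be taken to be bounded by $L_1$. Replacing $\hat Q_a(y)$ by $q_a(x^{(k)})$ therefore changes it by at most $4L_1^2\epsilon_1$.

Apply Proposition 3.1 with $\delta=\epsilon_1$, on a third batch of size $(M/\epsilon)^{O(d)}\log D$. With probability at least $1-\epsilon/4$, all regular pairs satisfy
$$\Big|Z(c,a)-\|\xi_c\|^2-\operatorname{dist}\big(F_c,L^2(q_a(x^{(k)}))\big)^2\Big|\le7L_1^2\epsilon_1,\tag{11}$$
and the corresponding bound holds for the constant labelling.

If $c\in B_k$, the distance in (11) is at most $L_1\epsilon_1$. Hence $|Z(c,a)-\|\xi_c\|^2|\le\gamma^2/25$, including when $a=c$. Since $V_k$ contains the constants, we also have $Z(c,0)\ge\|\xi_c\|^2+24\gamma^2/25$. Thus regular features survive Step 3, and regular features of the same group are joined.

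Now let $c\in B_j$ with $j\ne k$. By condition (a), after exchanging the roles of $a$ and $c$ if necessary, $\Delta(x^{(j)},L^2(x^{(k)}))\ge1/M$. Either $k\in\mathcal J_j$ or $L^2(x^{(k)})\subseteq V_j$. In both cases, regularity gives $\operatorname{dist}(F_c,L^2(x^{(k)}))\ge\gamma$. By (11),
$$Z(c,a)-Z(c,c)\ge23\gamma^2/25,$$
so $a$ and $c$ are not joined.

For a nuisance feature $c$, the function $\hat Q_c$ does not read coordinate $c$. Its matching on the third batch is therefore independent of that column. By Hoeffding's inequality, with probability at least $1-\epsilon/4$, both $Z(c,c)$ and $Z(c,0)$ are within $\gamma^2/25$ of $\operatorname{Var}(y_c)$ for all nuisance features. All of them are then discarded, which proves conclusion 1.

On the regular features, the graph is exactly the disjoint union of the true groups. Every deleted path thus contains an irregular feature. The irregular and deleted features together number at most $\epsilon D_+$, which proves conclusion 2.

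Under the hypothesis of conclusion 3, each group gives one cluster with more than $\epsilon D_+\ge\epsilon D'$ members. Any other cluster consists of irregular features and has at most $\epsilon D_+/3$ members. This is less than $\epsilon D'$, because $D'\ge(1-\epsilon/3)D_+$. Hence $\hat K=K$. ∎

### C.5. Lower bounds

*Proof of Proposition 4.6.* We hide a decoy partition in the functions $f_b$. Put $m=\lfloor M/(2\sqrt d)\rfloor$ and $\sigma=1/M$. Let $z$ be uniform on the grid $M^{-1}\{0,\dots,m-1\}^{d-1}$. Let $u_1,u_2$ be uniform on $\{\pm1/2\}$, with $z,u_1,u_2$ independent. Set $x^{(k)}=(z,u_k)$. Conditions (a) and (b) hold with $\mathcal J_k=\{k\}$.

Independently draw uniform labels $k(b),\tilde k(b)\in\{1,2\}$, standard Gaussians $\tilde p_b$, and two uniformly random functions $\tilde u_1,\tilde u_2$ from the grid to $\{\pm1/2\}$. Assign $b$ to group $k(b)$, and put $f_b=\sigma\tilde p_b\tilde u_{\tilde k(b)}(z)$. Writing $p_b=(p_b^z,p_b^u)$, we obtain
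$$y_b=\sigma\big(p_b^z\cdot z+p_b^u\,u_{k(b)}+\tilde p_b\,\tilde u_{\tilde k(b)}(z)\big).\tag{12}$$

Except with probability $4e^{-D/200}<0.001$, each of the four values of $(k(b),\tilde k(b))$ occurs more than $D/5$ times. Both groups then have at least $D/3$ features. Moreover, no output can then agree with both partitions, each up to $D/10$ exceptions.

Except with probability $2De^{-M^2/2}\le0.02$, all $|\tilde p_b|$ are at most $M$. The functions $f_b$ are then bounded by $1$ and $M$-Lipschitz. The random instance is therefore admissible with probability at least $0.979$.

The $N$ sampled values of $z$ are distinct, except with probability $N^2/(2m^{d-1})\le1/32$. Given that they are distinct, the sampled values of $u_1,u_2,\tilde u_1,\tilde u_2$ are independent and identically distributed. By (12), the joint law of the data and the two partitions is then unchanged when the partitions are exchanged.

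Any procedure thus succeeds with probability at most $1/2+0.001+1/32<0.54$. Success probability $2/3$ on every admissible instance would give more than $0.65$, a contradiction.

For the second claim, let $z$ be uniform on $\{\pm1/4\}^3$, and take $\tilde u_1=8z_1z_2$ and $\tilde u_2=8z_1z_3$. The variables $1,z_1,z_2,z_3,u_1,u_2,\tilde u_1,\tilde u_2$ are orthogonal, and the last four have equal norms. The first and second moments of (12) are therefore unchanged when $(k,p^u)$ and $(\tilde k,\tilde p)$ are exchanged. The same argument applies. ∎

*Proof of Proposition 4.7.* Let $\mathcal C\subseteq\mathbb F_P^n$ be the space of evaluation vectors of polynomials of degree less than $d$. For a query $\phi$, Fourier expansion gives
$$\mathbb E_{\mathbb P_\pi}\phi-\mathbb E_{\mathbb P_0}\phi=\sum_{k\in\mathcal C^\perp\setminus\{0\}}\hat\phi(k^\pi),$$
where $k^\pi$ has the entry $k_i$ at coordinate $\pi(i)$ and zeros elsewhere.

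Any $d$ evaluations are independent and uniform. Each $k$ in the sum therefore has at least $d+1$ nonzero entries, of which some number $w\ge d$ lie outside its first coordinate.

Choose $\pi$ uniformly. The support of $k^\pi$ outside coordinate $1$ is then a uniform $w$-element set, and $d\le w\le(D-1)/2$. Hence $k^\pi$ equals any given frequency with probability at most $\binom{D-1}d^{-1}$. Parseval's identity and Cauchy–Schwarz give
$$\mathbb E_\pi\big|\mathbb E_{\mathbb P_\pi}\phi-\mathbb E_{\mathbb P_0}\phi\big|^2\le P^{2n}\tbinom{D-1}d^{-1}.$$

Answer every query by its mean under $\mathbb P_0$. The resulting queries do not depend on $\pi$. All $m$ answers are also valid for $\mathbb P_\pi$, except with probability at most $mP^{2n}\tau^{-2}\binom{D-1}d^{-1}$. For the algorithm to succeed with probability $2/3$ under both laws, this quantity must be at least $1/3$. ∎
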